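# Tight Doubly Exponential Bounds on Equilibrium Error for a Class of Potential LQ Games with Sequentially Revealed Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how nearly an online policy can satisfy the feedback Nash inequalities in the two-player potential linear-quadratic (LQ) games of Chen, Molloy and Shames, where costs are previewed $W$ stages ahead. For a scalar shared-battery game with bounded weights and an explicit limit on the open-loop gain, the least possible violation is $\exp(-2^{W+2}(W\log(1/\lambda)+O(1)))$, for all large $W$, all horizons $T\ge W+3$ and an explicit $\lambda<1$. The lower bound covers every deterministic policy, even with memory. The upper bound is attained by a memoryless discontinuous feedback, whereas affine feedback cannot beat a single exponential. In any dimension, we prove bounds that match up to a constant in the base, using one bit of memory. These require uniformly bounded games, sufficiently predictable equilibrium gains, and a first-order effect of each player's control on the other's cost at every stage. For such games we also find the sharp Hölder exponent, $2^{-(T-1)}$, relating the price of uncertainty to the equilibrium error of policies with memory.

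## I. INTRODUCTION

LQ dynamic games describe self-interested agents who steer a common linear system [3]. In *potential* LQ games, the feedback Nash equilibrium solves a single optimal control problem [2]. Motivated by users of a community battery, Chen, Molloy and Shames [1] introduced a version in which costs arrive sequentially with a preview of $W$ stages. They measure a policy by its *price of uncertainty* (PoU), the average cost in excess of that of the hindsight equilibrium. Their bounds for a predict-and-track policy consist of terms exponentially small in $W$ and a residual term. They leave open the relation between PoU and $\varepsilon$-Nash equilibrium.

That relation matters in practice, because a small average cost does not give a user a reason to follow a schedule. We therefore study the *equilibrium error* $\varepsilon$, the largest normalised gain available to a deviating player, and determine how small a given preview can make it.

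The closest results concern cost or gain errors of affine policies. Regret in online LQ control decays exponentially with the preview [4], [5]. Huang et al. [6] obtain geometric convergence of receding-horizon strategies in time-invariant games under explicit parameter conditions. Salizzoni et al. [7], [8] study convergence of the Riccati recursion and equilibrium selection. One might expect that an uncertainty $\Delta$ in the equilibrium gain forces an error of about $\Delta^2$. However, [1] admits all measurable feedback maps, and in the battery game the optimum over that class is about $\Delta^{2^{W+2}}$.

Several ingredients come from elsewhere. Radner [9] showed that approximate equilibria of finitely repeated games can differ greatly from exact ones. The repeated squaring behind our rate, in which a first-order punishment deters a second-order gain, appears for repeated games in Conlon [10] and Bernheim and Dasgupta [11]. Step-function Markov equilibria appear in Krusell and Smith [12]. Hiding messages in small control perturbations is a classical device in decentralised control [13]. What we add is enforcement that works simultaneously for all unrevealed costs, its implementation by state feedback, and matching lower bounds in the preview. We know of no earlier bounds of this kind.

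The contributions are:

1. A lower bound on the error of every policy in uniformly bounded potential games, and a single-exponential lower bound for affine feedback (Theorem 1).
2. A doubly exponential upper bound when conflict is persistent and gains are sufficiently predictable (Theorem 2).
3. The sharp relation between PoU and equilibrium error when conflict is present at every stage (Corollary 1).
4. The optimal rate for a scalar battery game, within the policy class of [1] (Theorem 3).

Section II formulates the problem. Section III gives the policy and the general bounds. Section IV treats the battery game, and Section V concludes. Proofs are in the Appendix.

*Notation.* Norms are Euclidean or spectral, $[H]_{ij}$ is a matrix block, and $z_+=\max(z,0)$. The letter $C$ denotes a large constant that may change between occurrences. Such constants, including those in $O(\cdot)$, depend only on $b,\nu,\omega$ below, or on $a,q_-,q_+$ in Section IV. They never depend on $T$ or $W$.

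## II. PROBLEM FORMULATION

### A. Games with Sequentially Revealed Costs

As in [1], the state $x_t\in\mathbb R^n$ and the cost of player $i\in\{1,2\}$ are
$$
x_{t+1}=Ax_t+Bu_t,\quad x_1=\bar x_1,\qquad
J_i=\sum_{t=1}^{T-1}\big(x_{t+1}^\top Q_{t+1}x_{t+1}+u_t^\top R_t^iu_t\big).
$$
Here $B=[B^1,B^2]$, and $u_t$ stacks the controls $u_t^1,u_t^2\in\mathbb R^m$. A *game* is a cost sequence. The players know $A,B,T$ and a family $\mathcal F$ containing the game. At time $t$ they also know
$$
\mathcal H_t=\big(\bar x_1,(Q_{\tau+1},R^1_\tau,R^2_\tau)_{\tau\le\min(t+W,T-1)}\big).
$$

A *feedback policy* has the form $u_t=\pi_t(x_t,\mathcal H_t)$ with $\pi_t$ measurable in $x_t$. This is the class used in [1]. A *policy with memory* may also use past states and controls. All policies are deterministic.

**Definition 1 (Equilibrium error).** Let $\varepsilon_t(\pi)$ be the infimum of the numbers $\varepsilon\ge0$ with the following property. For every game in $\mathcal F$, every initial state and every history up to stage $t$, neither player can lower its cost by more than $\varepsilon\|x_t\|^2$ by changing its stage-$t$ control, when $\pi$ is followed afterwards. Put $\varepsilon(\pi)=\max_t\varepsilon_t(\pi)$.

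Thus $\varepsilon(\pi)$ is the slack needed in the feedback Nash inequalities [1, (4)]. For a given game and initial state,
$$
\mathrm{PoU}(\pi)=\tfrac12\sum_{i=1}^2\big(J_i(\pi)-J_i^*\big),
$$
where $J_i^*$ is the cost at the hindsight feedback Nash equilibrium.

### B. Technical Assumptions and Preliminary Results

Fix any $Q_1\succ0$ for bookkeeping. The coupled Riccati recursion starts from $P_T^i=Q_T$ and reads
$$
[\Theta_t]_{ij}=[R^i_t]_{ij}+B^{i\top}P^i_{t+1}B^j,\qquad
K_t=-\Theta_t^{-1}\begin{bmatrix}B^{1\top}P^1_{t+1}\\ B^{2\top}P^2_{t+1}\end{bmatrix}A,
$$
$$
L_t=A+BK_t,\qquad P^i_t=Q_t+K_t^\top R^i_tK_t+L_t^\top P^i_{t+1}L_t .
$$
Let $R_t^p$ have blocks $[R^p_t]_{ij}=[R^i_t]_{ij}$. We first impose the potential structure of [1], [2].

**Assumption 1.** The matrix $A$ is invertible. In every game and at every stage, $Q_t\succ0$, $R_t^i\succeq0$, $\Theta_t$ is symmetric positive definite, and $B^\top P_t^1=B^\top P_t^2$.

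The unique feedback Nash equilibrium is then $u_t=K_tx_t$ [1, Lemma 1]. For both $i$, the recursion gives
$$
\Theta_t=R^p_t+B^\top P^i_{t+1}B,\qquad R^p_tK_t+B^\top P^i_{t+1}L_t=0. \tag{1}
$$
Define $D_t^i=R^i_t-R^p_t$ and $D_t=D_t^1+D_t^2$. Each $D^i_t$ is symmetric, and its $i$th block row and column vanish. Hence $D_tD_t^i=(D_t^i)^2$.

**Assumption 2.** There is $b>1$ such that, in every game and at every stage, $Q_t\succeq I/b$, $R^p_t\succeq I/b$, and $A,A^{-1},B,R^i_t,P^i_t$ have norm at most $b$.

The bound on $P_t^i$ is a hypothesis, which we verify in the examples. We do not use Assumptions 5 and 6 of [1].

The last assumption is needed only for our constructions. Write $\Phi_{\tau,t}=L_{\tau-1}\cdots L_t$, with $\Phi_{t,t}=I$.

**Assumption 3 (Persistent conflict).** There are an integer $\nu\ge1$ and $\omega>0$ such that, for every game, both $i$, all $t\le T-\nu$ and all $x$,
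$$
\sum_{\tau=t}^{t+\nu-1}\|D^i_\tau K_\tau\Phi_{\tau,t}x\|^2\ge\omega\|x\|^2 .
$$

By Lemma 1 in the Appendix, $2D^i_tK_tx$ is the gradient of player $i$'s cost with respect to the current controls at equilibrium. Assumption 3 thus says that each player can affect the other to first order within $\nu$ stages.

**Definition 2 (Gain ambiguity).** Let $\Delta_t$ be the supremum of $\|K_t-K_t'\|$ over pairs of games in $\mathcal F$ whose costs revealed by time $t$ agree. Put $\bar\Delta=\max_t\Delta_t$.

Note that $\Delta_t=0$ for $t\ge T-W-1$. We write $k(t)=\lceil (T-t)/\nu\rceil$.

## III. PROPOSED APPROACH AND EQUILIBRIUM ERROR ANALYSIS

### A. Algorithm

*a) Prediction.* Using a fixed rule, select a game in $\mathcal F$ consistent with the revealed costs, and let $\hat K_t$ be its stage-$t$ gain. The predicted game of [1] will do if it lies in $\mathcal F$. Then $\|\hat K_t-K_t\|\le e_t$ with $e_t=\Delta_t$.

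*b) Enforcement.* For a large constant $M$, set
$$
\bar e=\max_te_t,\qquad \zeta=\max_t(Me_t)^{2^{k(t)}},\qquad
\eta_t=\min\{\bar e,\ \zeta^{2^{-k(t)}}/M\}. \tag{2}
$$
Keep a counter $c_t\in\{0,\dots,\nu\}$ with $c_1=0$, and prescribe
$$
u_t=(I+c_t\eta_tD_t)\hat K_tx_t. \tag{3}
$$
Set $c_{t+1}=(c_t-1)_+$ if this control is applied, and $c_{t+1}=\nu$ otherwise. While the counter is positive, each player moves slightly in a direction that harms the other.

### B. Equilibrium Error Analysis

We begin with what no policy can achieve.

**Theorem 1 (Lower bounds).** *Let Assumptions 1 and 2 hold, and let $\pi$ be any policy, with or without memory.*

*(i) We have*
$$
\varepsilon(\pi)\ge\max_t(\Delta_t/C)^{2^{T-t}}.
$$
*If all games satisfy $R^1_t=R^2_t$ whenever $\nu$ does not divide $T-t$, then $2^{T-t}$ may be replaced by $2^{k(t)}$.*

*(ii) If $\pi$ is a feedback policy affine in $x_t$, or if $R_t^1=R_t^2$ at all stages of all games, then*
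$$
\varepsilon(\pi)\ge\max_tC^{-(T-t)}\Delta_t^2 .
$$

Part (ii) applies to the policy of [1], whatever its predictor and tracking gain.

**Theorem 2 (Upper bound).** *Let Assumptions 1–3 hold and $\bar\Delta\le1/C$. Then policy (3) has $\varepsilon_t(\pi)=0$ for all $t<T-\nu$, and*
$$
\varepsilon(\pi)\le\max_t(C\Delta_t)^{2^{k(t)}}\le(C\bar\Delta)^{2^{\lceil(W+2)/\nu\rceil}},\qquad
|\mathrm{PoU}(\pi)|\le C\bar\Delta\|\bar x_1\|^2 .
$$
*If $B^1$ and $B^2$ have full column rank and different ranges, a feedback policy has the same properties.*

For $\nu=1$, the counter is one bit. Under the hypotheses of Theorem 2, the optimum over policies with memory then satisfies
$$
\max_t(\Delta_t/C)^{2^{T-t}}\le\inf_\pi\varepsilon(\pi)\le\max_t(C\Delta_t)^{2^{T-t}} .
$$

The next result addresses the question left open in [1].

**Corollary 1 (PoU and $\varepsilon$-Nash equilibrium).** *Let Assumptions 1 and 2 hold.*

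*(i) If $\varepsilon(\pi)^{2^{-(T-1)}}\le1/C$, then $|\mathrm{PoU}(\pi)|\le C\varepsilon(\pi)^{2^{-(T-1)}}\|\bar x_1\|^2$.*

*(ii) Let Assumption 3 hold with $\nu=1$, and let $C\bar\Delta\le z\le1/C$. For either sign, some policy with memory satisfies $\pm\mathrm{PoU}(\pi)\ge\omega z\|\bar x_1\|^2$ in every game, and*
$$
\varepsilon(\pi)\le\max\Big\{(Cz)^{2^{T-1}},\ \max_t(C\Delta_t)^{2^{T-t}}\Big\}.
$$

Taking a single known game, so that $\bar\Delta=0$, shows that the exponent in (i) is sharp. This special case is an LQ counterpart of [10].

**Remark 1.** Definition 1 also controls deviations over many stages. Summing its inequality along a deviating path bounds the total gain by $\varepsilon(\pi)\sum_\tau\|x_\tau\|^2$. This is at most $b\,\varepsilon(\pi)$ times the deviator's cost-to-go, including the current state cost.

**Remark 2.** The theorems remain true if $\|x_t\|^2$ in Definition 1 is replaced by $1+\|x_t\|^2$. The upper bounds only become easier, and Lemma 2 holds with the same substitution.

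## IV. THE SHARED-BATTERY GAME

The two users in [1, Section IV] act through the same channel, so the last sentence of Theorem 2 does not apply to them. We treat a normalised scalar version of that example:
$$
x_{t+1}=ax_t+u^1_t+u^2_t,\qquad J_i=\sum_{t=1}^{T-1}\big(q_{t+1}x_{t+1}^2+(u^i_t)^2\big). \tag{4}
$$
The family $\mathcal F$ consists of all sequences with $q_t\in[q_-,q_+]$, where
$$
0<q_-<q_+,\qquad 0<a<1+2q_- . \tag{5}
$$

Take $q_1=q_-$. The Riccati recursion gives $P_t^1=P_t^2=p_t$, with $p_T=q_T$ and
$$
p_t=q_t+f(p_{t+1}),\qquad f(p)=\frac{a^2}4\Big(1-\frac1{(1+2p)^2}\Big),\qquad
K_t=-\frac{ap_{t+1}}{1+2p_{t+1}}\begin{bmatrix}1\\1\end{bmatrix}.
$$
Thus $q_-\le p_t\le q_++a^2/4$. Also $R^p_t=I$, $D_t^1=\mathrm{diag}(0,-1)$ and $D^2_t=\mathrm{diag}(-1,0)$. Assumptions 1–3 therefore hold with $\nu=1$.

On $[q_-,\infty)$ we have
$$
0<f'(p)=\frac{a^2}{(1+2p)^3}\le\rho:=\frac{a^2}{(1+2q_-)^2}<1.
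$$
Let $p_*$ be the unique solution of $p_*=q_-+f(p_*)$ in this interval, and put
$$
\lambda=f'(p_*)\in(0,1).
$$

**Theorem 3 (Optimal value of preview).** *For the family (4)–(5), there are $C$ and $W_0$ such that, for all $W\ge W_0$ and $T\ge W+3$,*
$$
(\lambda^W/C)^{2^{W+2}}\le\inf_\pi\varepsilon(\pi)\le(C\lambda^W)^{2^{W+2}} .
$$
*This holds both over feedback policies and over policies with memory. The upper bound is met by a feedback policy with $\varepsilon_t(\pi)=0$ for all $t\le T-2$ and $|\mathrm{PoU}(\pi)|\le C\lambda^W\bar x_1^2$. Every affine feedback policy has $\varepsilon(\pi)\ge C^{-W}$.*

Consequently, as $\varepsilon\to0$, the least preview that guarantees error $\varepsilon$ at every horizon is
$$
W=\log_2\log(1/\varepsilon)-\log_2\log\log(1/\varepsilon)+O(1).
$$
Affine feedback needs $W=\Omega(\log(1/\varepsilon))$.

The policy, defined in Appendix D, steers the state onto a geometric grid. The users contribute slightly more when they find the state on the grid than when they find it off the grid. Leaving the grid is therefore penalised at the next stage, and reaching another grid point is too expensive for one user alone.

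**Remark 3.** Two variants show the scope of Theorem 2.

- In (4), use $R^1_t=R^2_t=I$ whenever $\nu$ does not divide $T-t$. Assumption 3 and the extra hypothesis of Theorem 1(i) then both hold. The exponent $2^{k(t)}$ is thus sharp for every $\nu$.
- Let $A$ be a cyclic permutation of $\mathbb R^3$ multiplied by $a\in(0,1)$. Let player 1 actuate coordinates 1 and 2, and player 2 coordinates 1 and 3. Take $R^1_t=\mathrm{diag}(1,1,0,1)$, $R^2_t=\mathrm{diag}(0,1,1,1)$, and diagonal $Q_t$ with entries in $[q_-,q_+]$. Then $P^1_t=P^2_t$ is diagonal and bounded, and its entries follow scalar contractions. Hence $\bar\Delta$ decays exponentially in $W$. Each coordinate passes through the shared channel every three stages, so the feedback version of Theorem 2 applies with $\nu=3$ for large $W$.

## V. CONCLUSION AND FUTURE WORK

Under persistent conflict, a moderately accurate prediction of the equilibrium gain can be turned into an equilibrium error that is doubly exponentially small in the preview. The rate is optimal, up to the constant in its base, when conflict is present at every stage. The improvement concerns incentives, since no policy can remove the ambiguity in the hindsight gain itself.

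Our constructions are discontinuous and use exact observations. We have not treated noise or randomised policies. Two further problems remain open: a memoryless construction for general systems whose input ranges coincide, and the exact exponent for an arbitrary family with $\nu>1$.

## APPENDIX

### A. Auxiliary Lemmas

Assumptions 1 and 2 are in force throughout. We call $v_t=u_t-K_tx_t$ the *offset* of a control. We write $V^i_t$ for player $i$'s cost-to-go under a policy after a given history, including the term $x_t^\top Q_tx_t$.

**Lemma 1 (Cost difference and stability).** *Define*
$$
\ell^i_t(x,v)=2v^\top D^i_tK_tx+v^\top(\Theta_t+D^i_t)v.
$$

*(a) If $u=K_tx+v$ and $y=Ax+Bu$, then*
$$
x^\top Q_tx+u^\top R^i_tu+y^\top P^i_{t+1}y=x^\top P^i_tx+\ell^i_t(x,v). \tag{6}
$$
*Consequently,*
$$
V_t^i=x_t^\top P^i_tx_t+\sum_{\tau=t}^{T-1}\ell^i_\tau(x_\tau,v_\tau). \tag{7}
$$

*(b) If $w$ is supported on player $i$'s block, then*
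$$
\ell^i_t(x,v+w)-\ell^i_t(x,v)=2w^\top\Theta_tv+w^\top\Theta_tw. \tag{8}
$$

*(c) We have $I/b\preceq\Theta_t\preceq CI$, $\|K_t\|\le C$ and $\|L_tx\|\ge\|x\|/C$.*

*(d) There is $\gamma<1$, depending only on $b$, with the following property. If $\|v_\tau\|\le\eta\|x_\tau\|$ for all $\tau\ge t$ and $\eta\le1/C$, then*
$$
\|x_\tau\|\le C\gamma^{\tau-t}\|x_t\|,\qquad
\|x_\tau-\Phi_{\tau,t}x_t\|\le C\eta(\tau-t)\gamma^{\tau-t}\|x_t\|.
$$

*Proof.* Expand the left side of (6) in $v$. By (1),
$$
R^i_tK_t+B^\top P^i_{t+1}L_t=D^i_tK_t,\qquad R^i_t+B^\top P^i_{t+1}B=\Theta_t+D^i_t.
$$
This proves (6), and (7) follows by telescoping. Part (b) follows from $D^i_tw=0$.

The first two claims in (c) follow from (1) and Assumption 2. Equation (1) also gives $A=(I+B(R^p_t)^{-1}B^\top P^1_{t+1})L_t$, so $\|L_t^{-1}\|\le C$.

For (d), observe that
$$
L_t^\top P^1_{t+1}L_t\preceq P^1_t-Q_t\preceq(1-b^{-2})P^1_t .
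$$
Thus the maps $L_t$ contract uniformly in the norms $(x^\top P^1_tx)^{1/2}$, which are uniformly equivalent to the Euclidean norm. The offsets increase the contraction factor by at most $C\eta$. This gives the first estimate. The second follows from $x_\tau-\Phi_{\tau,t}x_t=\sum_{j=t}^{\tau-1}\Phi_{\tau,j+1}Bv_j$. ∎

The next lemma limits how fast an approximate equilibrium can depart from the exact one, going backwards in time. Fix a game and a policy with $\varepsilon=\varepsilon(\pi)<\infty$. Let $\delta_t$ be the infimum of the numbers $\delta\ge0$ such that
$$
|V^i_t-x_t^\top P^i_tx_t|\le\delta\|x_t\|^2
$$
for both players and all histories. Then $\delta_T=0$. Put $d_t=\delta_t+\varepsilon$ and $d'_t=\delta_t+\sqrt\varepsilon$.

**Lemma 2 (One-stage rigidity).** *There is $C_0\ge1$, depending only on $b$, for which the following hold.*

*(a) If $d_{t+1}\le1/C_0$, then every prescribed offset satisfies $\|v_t\|^2\le C_0d_{t+1}\|x_t\|^2$, and $d_t\le C_0\sqrt{d_{t+1}}$. If also $R^1_t=R^2_t$, then $d_t\le C_0d_{t+1}$.*

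*(b) If $\pi$ is an affine feedback policy and $d'_{t+1}\le1/C_0$, then $\|v_t\|\le C_0d'_{t+1}\|x_t\|$ and $d'_t\le C_0d'_{t+1}$.*

*Proof.* Fix a history ending at $x$, with prescribed offset $v$, and put $z=\|x\|+\|v\|$. Identity (6) gives, for both players,
$$
|V^i_t-x^\top P^i_tx|\le C\big(\|D^i_t\|\|v\|\|x\|+\|v\|^2+\delta_{t+1}z^2\big). \tag{9}
$$

It remains to bound $v$, so suppose $v\ne0$. Choose $i$ so that the $i$th block of $\Theta_tv$ has squared norm at least $\|\Theta_tv\|^2/2$. Let $w$ equal $-\Theta_tv/\|\Theta_t\|$ on that block and zero on the other. Then $0<\|w\|\le\|v\|$, and the right side of (8) is at most $-\|v\|^2/C$.

Let $E(\theta)$ be the value of $V^i_{t+1}-x_{t+1}^\top P^i_{t+1}x_{t+1}$ after the offset $v+\theta w/\|w\|$ is applied. For $|\theta|\le z$ we have $|E(\theta)|\le C\delta_{t+1}z^2$. Applying Definition 1 to the deviation $w$ gives
$$
\|v\|^2/C\le\varepsilon\|x\|^2+\big|E(\|w\|)-E(0)\big|. \tag{10}
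$$

The last term is at most $C\delta_{t+1}(\|x\|^2+\|v\|^2)$. For small $\delta_{t+1}$, absorb the $\|v\|^2$ term on the left to obtain $\|v\|^2\le Cd_{t+1}\|x\|^2$. Substitution in (9) proves (a), since $R^1_t=R^2_t$ implies $D^i_t=0$.

For an affine feedback policy, $E$ is a polynomial of degree at most two. Its bound on $[-z,z]$ therefore implies $|E'|\le C\delta_{t+1}z$ there. Now (10) gives
$$
\|v\|^2\le C\varepsilon\|x\|^2+C\delta_{t+1}\|v\|(\|x\|+\|v\|).
$$
For small $\delta_{t+1}$, this yields $\|v\|\le Cd'_{t+1}\|x\|$. Substitution in (9) proves (b). ∎

**Lemma 3 (Enforcement).** *Let Assumption 3 hold. Suppose the gains $\hat K_t$ depend only on the costs revealed by time $t$, satisfy $\|\hat K_t-K_t\|\le e_t$ in every game, and have $\bar e\le1/C$. For a suitable constant $M$, policy (2)–(3) satisfies*
$$
\varepsilon_t(\pi)=0\ \ (t<T-\nu),\qquad \varepsilon(\pi)\le\zeta,\qquad |\mathrm{PoU}(\pi)|\le C\bar e\|\bar x_1\|^2 .
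$$
*The same holds if the prescribed control includes an additional term $r_t(x_t,c_t,\mathcal H_t)$ with $\|r_t\|\le\eta_t^2\|x_t\|$.*

*Proof.* The constants in the estimates below do not depend on $M$. We choose $M$ at the end and require $M\bar e\le1$. By (2), the sequence $\eta_t$ is nonincreasing and $e_t\le\eta_t\le\bar e$. Since $k(t+\nu)=k(t)-1$,
$$
\eta_{t+\nu}\ge M\eta_t^2\qquad(t<T-\nu). \tag{11}
$$

The prescribed offsets are
$$
v_\tau=(\hat K_\tau-K_\tau)x_\tau+c_\tau\eta_\tau D_\tau K_\tau x_\tau+O(\eta_\tau^2)\|x_\tau\|. \tag{12}
$$
In particular, $\|v_\tau\|\le C\eta_\tau\|x_\tau\|$. The PoU bound follows from (7) and Lemma 1(d).

*Continuation costs.* Suppose the policy is followed from state $y$ and counter $c$ at time $t+1$. Then $c_\tau=(c-(\tau-t-1))_+$. Insert (12) into (7), and use Lemma 1(d) to replace $x_\tau$ by $y_\tau=\Phi_{\tau,t+1}y$. The errors are summable uniformly in $T$, so
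$$
V^i_{t+1}=y^\top\big(P^i_{t+1}+S^i(c)\big)y+O(\eta_t^2)\|y\|^2. \tag{13}
$$
Here the symmetric matrix $S^i(c)$ is defined by
$$
y^\top S^i(c)y=2\sum_{\tau=t+1}^{T-1}\Big[\big((\hat K_\tau-K_\tau)y_\tau\big)^\top D^i_\tau K_\tau y_\tau+c_\tau\eta_\tau\|D^i_\tau K_\tau y_\tau\|^2\Big].
$$
We have $\|S^i(c)\|\le C\eta_t$ and $S^i(\nu)\succeq S^i(c)$.

If $c<\nu$, replacing $c$ by $\nu$ raises each of the next $\nu$ counters by at least one. Assumption 3 and (11) therefore give
$$
S^i(\nu)-S^i(c)\succeq2\omega M\eta_t^2I\qquad(c<\nu,\ t<T-\nu). \tag{14}
$$

*Deviations.* Let the state at time $t$ be $x$. Compliance leads to a state $y$ and a counter $c<\nu$. A deviation $w\ne0$ by player $i$ leads to $y'=y+Bw$ and counter $\nu$. By (8) and (13), the deviator's cost increases by at least
$$
\frac{\|w\|^2}b-C\eta_t\|w\|(\|x\|+\|w\|)-C\eta_t^2(\|x\|^2+\|w\|^2)+y'^\top\big(S^i(\nu)-S^i(c)\big)y'.
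$$
For small $\bar e$, Young's inequality bounds this below by
$$
\frac{\|w\|^2}{2b}-C\eta_t^2\|x\|^2+y'^\top\big(S^i(\nu)-S^i(c)\big)y'. \tag{15}
$$

Lemma 1(c) and (12) give $\|y\|\ge\|x\|/C$. Hence $\|x\|^2\le C(\|y'\|^2+\|w\|^2)$. If $t<T-\nu$, then (14) makes (15) nonnegative once $M$ is large and $\bar e$ is small.

If $t\ge T-\nu$, then $k(t)=1$. In this case (15) bounds the gain by $C\eta_t^2\|x\|^2\le C\zeta M^{-2}\|x\|^2$, which is at most $\zeta\|x\|^2$ for large $M$. ∎

### B. Proof of Theorem 1

We may assume $\varepsilon=\varepsilon(\pi)<\infty$. The first claim of (i) is the case $\nu=1$ of the second, so we prove the second. We claim that
$$
d_{t+1}\le C_0^{2\nu}\varepsilon^{2^{1-k(t)}} \tag{16}
$$
whenever the right side is at most $1/C_0$. In that case $\varepsilon\le1$, so the same smallness condition holds at all later stages.

For $k(t)=1$, start from $d_T=\varepsilon$ and apply the linear estimate of Lemma 2(a) at most $\nu-1$ times. Suppose (16) holds when $k(t)=k$. The square-root estimate gives
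$$
d_{T-k\nu}\le C_0^{\nu+1}\varepsilon^{2^{-k}}.
$$
At most $\nu-1$ further linear steps give (16) when $k(t)=k+1$. This proves the claim.

Under the smallness condition, Lemma 2(a) now yields, in every game,
$$
\|v_t\|\le C\varepsilon^{2^{-k(t)}}\|x_t\| .
$$
Take two games whose costs revealed by time $t$ agree. Since $A$ is invertible, any $x$ is the stage-$t$ state of some history. After that history the policy prescribes the same control in both games. Therefore $\|(K_t-K'_t)x\|\le C\varepsilon^{2^{-k(t)}}\|x\|$, and so
$$
\Delta_t\le C\varepsilon^{2^{-k(t)}}.
$$
If the smallness condition fails, then $\varepsilon^{2^{-k(t)}}\ge1/C$. The same inequality then holds because $\Delta_t\le C$. This proves (i).

For (ii), iterate Lemma 2(b) in the affine case, or the linear estimate of Lemma 2(a) when the players' costs coincide. Either $\|v_t\|\le C^{T-t}\sqrt\varepsilon\,\|x_t\|$ in every game, or a smallness condition fails and $\varepsilon\ge C^{-(T-t)}$. In both cases the preceding argument gives $\Delta_t\le C^{T-t}\sqrt\varepsilon$. ∎

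### C. Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Apply Lemma 3 with $e_t=\Delta_t$. The second bound on $\varepsilon(\pi)$ follows because $\Delta_t\neq0$ requires $T-t\ge W+2$.

It remains to remove the memory. If $\bar\Delta=0$, use $u_t=K_tx_t$. Otherwise every $\eta_t$ is positive. Let $U^i$ be the range of $B^i$, and let $U=U^1+U^2$. Each $U^i$ is a proper subspace of $U$.

There are disjoint countable dense sets $Z_0,\dots,Z_{\nu-1}\subset U$ such that no two distinct points of their union $Z$ differ by a vector in $U^1\cup U^2$. To construct them, enumerate all pairs consisting of a label $j$ and a ball from a countable base of $U$. For each pair, add to $Z_j$ a point of the ball that avoids $z+U^1$ and $z+U^2$ for every previously chosen $z$. This is possible because finitely many proper affine subspaces cannot cover a ball.

Read the counter from the state. It is $j$ if the orthogonal projection of the state onto $U$ lies in $Z_j$, and it is $\nu$ if the projection lies outside $Z$.

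At a state $x\ne0$ with counter $c$, add to (3) a correction of norm at most $\eta_t^2\|x\|$ that places the projection of the next state in $Z_{(c-1)_+}$. Density makes this possible. Choosing the first feasible point and the minimum-norm correction gives a Borel feedback map. The next state is nonzero, as shown in the proof of Lemma 3. At $x=0$, prescribe zero. The cost-to-go is then zero, and no deviation is profitable.

Compliance decrements the counter. A unilateral deviation moves the projected state by a nonzero vector of $U^i$. It therefore leaves $Z$ and resets the counter to $\nu$. These are the only transitions used in Lemma 3, so its conclusions apply. ∎

*Proof of Corollary 1.* For (i), estimate (16) with $\nu=1$ and Lemma 2(a) give $\delta_1\le C\varepsilon^{2^{-(T-1)}}$. By definition, $|\mathrm{PoU}|\le\delta_1\|\bar x_1\|^2$.

For (ii), replace $\hat K_1$ by $(I\pm zD_1)\hat K_1$. Lemma 3, with $e_1=Cz$ and $e_t=\Delta_t$ for $t>1$, gives the error bound. Under compliance the counter stays at zero. Hence (7) and Lemma 1(d) give
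$$
J_i(\pi)-J_i^*=\pm2z\|D^i_1K_1\bar x_1\|^2+O(z^2+\bar\Delta)\|\bar x_1\|^2 .
$$
Assumption 3 and the range of $z$ complete the proof. ∎

### D. Proof of Theorem 3

Put $t_0=T-W-2\ge1$. At time $t_0$, every weight except $q_T$ is known.

**Lower bounds.** Take two games with $q_t=q_-$ for $t<T$, and with terminal weights $q_-$ and $\min(q_+,p_*)>q_-$. Both Riccati orbits stay in $[q_-,p_*]$, where $f'\ge\lambda$. Their values of $p_{t_0+1}$ thus differ by at least $\lambda^{W+1}/C$. The formula for $K_t$ gives $\Delta_{t_0}\ge\lambda^W/C$. Both lower bounds follow from Theorem 1, since $T-t_0=W+2$.

**Upper bound.**

*Step 1: Parameters.* Say that the players *use ratio $s$* at $x$ if each applies $u^i=-(s-1)y/2$, where $y=ax/s$. The next state is then $y$. With continuation cost $py^2$, each player's control and continuation costs total $\Psi(p,s)x^2$, where
$$
\Psi(p,s)=\frac{a^2}{s^2}\Big(p+\frac{(s-1)^2}4\Big).
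$$

Define $\varphi(p,\xi)=\Psi(p,(1+2p)e^\xi)$. Direct computation gives
$$
\varphi(p,0)=f(p),\qquad \partial_\xi\varphi(p,0)=-\frac{a^2p}{(1+2p)^2}<0 .
$$
Let $\bar p=q_++a^2$. By compactness, there are $\kappa,\xi_0>0$ such that, for $p\in[q_-,\bar p]$ and $|\xi|\le\xi_0$,
$$
0\le\varphi\le a^2/2,\qquad \partial_\xi\varphi\le-\kappa,\qquad |\varphi-f|+|\partial_p\varphi-f'|\le C|\xi|. \tag{17}
$$
Set $\sigma=1/(8(1+2\bar p))$ and $\alpha=\frac12+2\sigma$. For $p\in[q_-,\bar p]$,
$$
\frac{1+p}{1+2p}\ge\frac12+4\sigma. \tag{18}
$$

Let $M$ be a large power of two. Let $h$ be the integer power of two in $[M\lambda^W,2M\lambda^W)$. Define
$$
h_t=h\quad(0\le t\le t_0),\qquad h_{t+1}=Mh_t^2\quad(t\ge t_0).
$$
We fix $M$ first. We then take $W_0$ so large that $Mh\le1$, $(W+1)h\le1$, and $h$ is as small as required below. The constants in Steps 3 and 4 do not depend on $M$.

Every ratio $h_{t-1}/h_t$ is a positive integer. Moreover,
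$$
h_{t+1}\ge Mh_t^2\ \text{ for all }t,\qquad Mh_{T-1}=(Mh)^{2^{W+1}}. \tag{19}
$$

*Step 2: The policy.* Consider the reference recursion
$$
\tilde p_T=q_T,\qquad \tilde p_t=q_t+\varphi(\tilde p_{t+1},\alpha h_t). \tag{20}
$$
Its orbits stay in $[q_-,q_++a^2/2]$. At time $t$, compute $\hat p_{t+1}$ from (20) with all unrevealed weights replaced by $q_-$. Put
$$
\hat s_t=1+2\hat p_{t+1},\qquad s_t=\hat s_te^{\alpha h_t}.
$$
Define the grids
$$
G_t=\{x\ne0:\log|x|\in\psi_t+h_{t-1}\mathbb Z\},\qquad \psi_1=0,\quad\psi_{t+1}=\psi_t+\log(a/s_t).
$$
Both $G_t$ and $G_{t+1}$ are determined by $\mathcal H_t$. At time $t$ the players act as follows.

- At $x\in G_t$, they use ratio $s_t$.
- At nonzero $x\notin G_t$, they use the unique ratio $s\in[\hat s_te^{-h_t/2},\hat s_te^{h_t/2})$ with $ax/s\in G_{t+1}$.
- At $x=0$, they apply zero.

This is a Borel feedback policy. It sends every nonzero state into $G_{t+1}$; in the first case this uses the integrality of $h_{t-1}/h_t$. Both players have the same cost-to-go $V_t(x)$. On $G_t$ it equals $g_tx^2$, where
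$$
g_T=q_T,\qquad g_t=q_t+\Psi(g_{t+1},s_t).
$$

*Step 3: Prediction error.* By (17), every orbit of (20) satisfies
$$
(p_*-\tilde p_\tau)_+\le\rho(p_*-\tilde p_{\tau+1})_++Ch.
$$
Hence $\tilde p_\tau\ge p_*-C(\rho^{T-\tau}+h)$. Since $f'$ is decreasing and Lipschitz, the stage-$\tau$ map in (20) has Lipschitz constant at most $\lambda+C(\rho^{T-\tau}+h)$ between any two orbits.

For $t\le t_0$, the true and predicted orbits share the weights $q_{t+1},\dots,q_{t+W+1}$. Therefore
$$
|\hat p_{t+1}-\tilde p_{t+1}|\le\bar p\prod_{\tau=t+1}^{t+W+1}\big(\lambda+C(\rho^{T-\tau}+h)\big)\le C\lambda^W,
$$
where we used $(W+1)h\le1$. For $t>t_0$ the difference is zero.

The function $\Psi(\cdot,s_t)$ is affine with slope $a^2/s_t^2\le\rho$. Consequently,
$$
|g_t-\tilde p_t|\le\rho|g_{t+1}-\tilde p_{t+1}|+C|\hat p_{t+1}-\tilde p_{t+1}| .
$$
Thus $g_t=\tilde p_t$ for $t>t_0$, and $|g_t-\tilde p_t|\le C\lambda^W$ for all $t$. In particular, $g_t\in[q_-,\bar p]$ for large $W$.

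Write $\hat s_t=(1+2g_{t+1})e^{\chi_t}$. Then $\chi_t=0$ for $t>t_0$, and $|\chi_t|\le C\lambda^W$ otherwise. Taking $M\ge C/\sigma$ ensures $|\chi_t|\le\sigma h_t$ for all $t$.

The ratio used at a nonzero state therefore has the form $(1+2g_{t+1})e^\xi$. On the grid, $\xi=\chi_t+\alpha h_t$. Off the grid, $|\xi-\chi_t|\le h_t/2$. In both cases,
$$
|\xi|\le(\tfrac12+3\sigma)h_t\le h_t,\qquad V_t(x)=\big(q_t+\varphi(g_{t+1},\xi)\big)x^2. \tag{21}
$$
The value of $\xi$ off the grid is at least $2\sigma h_t$ below its value on the grid. By (17),
$$
V_t(x)\ge(g_t+2\sigma\kappa h_t)x^2\qquad(x\notin G_t,\ t\le T-1). \tag{22}
$$

*Step 4: Incentives.* No deviation at $x=0$ is profitable. At $x\ne0$, let $s$ be the prescribed ratio and $y\in G_{t+1}$ the prescribed next state. Put $g=g_{t+1}$ and $s^*=1+2g$.

A unilateral deviation changes the next state to $y'=(1+d)y$ for some $d\ne0$. If the continuation cost were $gy'^2$, the deviator's cost would change by $\Gamma(d)y^2$, where
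$$
\Gamma(d)=(1+g)d^2-(s-s^*)d\ \ge\ -C_1h_t^2 \tag{23}
$$
for a constant $C_1$.

The actual continuation cost is at least $gy'^2$. A profitable deviation therefore requires $\Gamma(d)<0$. By (18) and (21), this forces
$$
0<|d|<\frac{|s-s^*|}{1+g}\le\frac{\frac12+3\sigma}{\frac12+4\sigma}\,h_te^{h_t}<1-e^{-h_t},
$$
where the last inequality holds for small $h$. Thus $e^{-h_t}<y'/y<e^{h_t}$ and $y'\ne y$. It follows that $y'\notin G_{t+1}$ and $y'^2\ge y^2/2$.

If $t\le T-2$, then (22) and (19) add at least $\sigma\kappa Mh_t^2y^2$ to the deviator's cost. For $M\ge C_1/(\sigma\kappa)$, this cancels any gain allowed by (23). Hence $\varepsilon_t(\pi)=0$.

*Step 5: Conclusion.* At $t=T-1$, estimates (23) and (19) give
$$
\varepsilon_{T-1}(\pi)\le Ch_{T-1}^2\le C(2M^2\lambda^W)^{2^{W+2}}.
$$
This is the claimed upper bound after enlarging $C$.

Finally, (17) and (21) give $|g_t-p_t|\le\rho|g_{t+1}-p_{t+1}|+Ch$, so $|g_t-p_t|\le Ch$ for all $t$. Applying (21) at $t=1$ yields
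$$
|\mathrm{PoU}(\pi)|=|V_1(\bar x_1)-p_1\bar x_1^2|\le Ch\,\bar x_1^2\le C\lambda^W\bar x_1^2 .\qquad∎
$$
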